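\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Excess Risk of Low-Rank Polynomials via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable Polynomial Additive Models (SPAM), introduced by Dubey, Radenovic and Mahajan, come with a bound on the excess risk of the empirical risk minimizer over the best polynomial of the same degree. Bounds of this kind are usually assembled from symmetrization, the contraction lemma and an estimate of Rademacher complexity. We replace all three by one short induction on the sample size. The only result of concentration or learning theory that we import is McDiarmid's inequality, applied once. We obtain the published inequality, with its exact constants, under the conventions that its original proof uses. Those conventions are missing from the published statement, and we show that it is false without them. The same proof gives a more general bound that needs none of them.
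\end{abstract}

\section{Introduction}

Restricting the rank of a polynomial model trades approximation error for estimation error. The main theorem of \citet[Theorem~1]{drm} quantifies this trade. When the spectrum of the best polynomial decays exponentially, the approximation error is exponentially small in the rank, while the estimation error grows like the square root of the rank.

The original proof treats the two errors separately. For estimation it invokes a Rademacher generalization theorem, the contraction lemma, subadditivity and a complexity calculation for each degree. For approximation it invokes a second concentration inequality and an integral estimate. Standard kernel arguments shorten the complexity calculation, but leave the rest of this chain in place.

This paper gives a direct proof. Its contributions are as follows.
\begin{enumerate}
\item We show that one training sample can be removed from the uniform deviation at the price of a linear term. Iterating this step bounds the deviation outright (Proposition~\ref{prop:dev}). No Rademacher variables appear.
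\item We deduce the published inequality (Theorem~\ref{thm:main}) as a case of a more general bound (Theorem~\ref{thm:full}). \emph{The entire proof is Appendices~\ref{app:dev} and~\ref{app:main}.} Appendix~\ref{app:variants} adapts it to polynomial spectral decay and to $L_1$ constraints.
\item We show that the published statement, read literally, is false. Its proof relies on five conventions, which we list in Assumption~\ref{as:conv}, and none of the five can be deleted (Proposition~\ref{prop:counter}). The $L_1$ variant in the appendix of \citet{drm} also needs a factor depending on the degree. These counterexamples play no part in the proof.
\end{enumerate}

\section{Related Work}

\textbf{Generalization of Polynomial Models.} Viewing a low-rank polynomial as a linear function of tensor powers is the polynomial kernel trick; see \citet{blondel} for this model class. \citet{yang} bound the Rademacher complexity of the closely related Tensor Machines through spectral norms of random tensors. \citet{zhu} combine the same lifting with Massart's lemma, and obtain the $\sqrt{k\log d}$ dependence that also appears in our $L_1$ bound. We know of no later proof of the SPAM theorem itself.

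\textbf{Uniform Deviations of Linear Predictors.} The simplest existing route to the theorem that we know is to lift and then use the bound for norm-constrained linear predictors \citep{bm}. That bound is proved in three stages: symmetrization against a second sample, the contraction lemma of \citet{lt}, which has its own induction, and a second-moment estimate for a Rademacher sum. See \citet[Chapter~26]{ssbd}, and \citet[Theorem~9.7]{bss} for a recent account of contraction. The inequality in Proposition~\ref{prop:dev} follows from that route and is not new. Our contribution is its one-stage proof, which we have not seen elsewhere.

\textbf{Stability and Potentials.} The ingredients of that proof have known origins. Exchanging one sample with an independent copy is the basic identity of algorithmic stability \citep{be}. Ordering two maximizers to remove an absolute value comes from the elementary proof of contraction \citep{mz}. Symmetrizing one round at a time, and the square-root and soft-max potentials, are used in online learning by \citet{rss}; see also \citet{frs}.

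\section{Risk Bounds for Polynomial Additive Models}

\textbf{Setup and Notation.} The samples $S_1,\dots,S_n$ are independent copies of $S=(x,y)\in\R^d\times\mathcal Y$. As in the original proof, the loss $\ell(t,y)$ takes values in $[0,1]$ and is $1$-Lipschitz in $t\in\R$. The risk of a predictor is $\cE(P)=\E\,\ell(P(x),y)$, and $\widehat\cE_n(P)$ is the corresponding sample average. Logarithms are natural, and unmarked norms are Euclidean. A model of degree $k$ and ranks $r_1=1,r_2,\dots,r_k\ge1$ is
\begin{equation}\label{eq:model}
P(x)=b+\sum_{l=1}^k\sum_{j=1}^{r_l}\lambda_{lj}\ip{u_{lj}}{z_l}^l ,
\end{equation}
where each $z_l\in\R^d$ is a fixed measurable function of $x$. This covers both choices analyzed by \citet{drm}: $z_l=x$, and the coordinatewise rescaling $z_l=\operatorname{sign}(x)|x|^{1/l}$. Let $\cP$ be the class of such models with
\[
\|u_{lj}\|\le B_u,\qquad \|\lambda\|\le B_\lambda,\qquad |b|\le B_0 ,
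\]
or any nonempty subclass. A bias interval with another center reduces to this case by shifting the loss. Let $\widehat P$ be any minimizer of $\widehat\cE_n$ over $\cP$.

\textbf{Motivation.} The model \eqref{eq:model} is nonlinear in its parameters, but linear in the tensors $z_l^{\otimes l}$. It therefore suffices to study linear predictors with one block of features per degree.

\subsection{Removing One Sample at a Time}

Let $\phi(x)=(\phi_0(x),\dots,\phi_k(x))$ be a feature map whose blocks lie in finite-dimensional Euclidean spaces. Identify $w=(w_0,\dots,w_k)$ with the predictor $\ip{w}{\phi(x)}$, and write $\ell_w(S)=\ell(\ip{w}{\phi(x)},y)$.

\begin{proposition}\label{prop:dev}
Suppose that $\E\|\phi_l(x)\|^2\le R_l^2<\infty$, and that $\|w_l\|\le a_l$ for all $w$ in a nonempty set $\cW$. Then
\[
\E\sup_{w\in\cW}\big[\cE(w)-\widehat\cE_n(w)\big]\le\frac{2}{\sqrt n}\sum_{l=0}^k a_lR_l .
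\]
\end{proposition}

The idea is to strengthen the claim by adding an arbitrary linear term $\ip wv$ inside the supremum. A sample can then be traded for a step from $v$ to $v\pm2\phi(x)$, and the parallelogram law gives the cost of that step.

\subsection{Excess Risk Guarantees}

Let $P_\star$ be the risk minimizer of degree $k$, written in the form \eqref{eq:model} with parameters $\lambda^\star_{lj},u^\star_{lj}$ and with unrestricted ranks in degrees $l\ge2$. Its \emph{truncation} $\widetilde P$ is obtained by deleting the terms with $j>r_l$.

\begin{assumption}[Exponential Spectral Decay; \citealp{drm}]\label{as:decay}
There are $C_1,C_2,\gamma>0$ such that $|\lambda^\star_{lj}|\le C_1\exp(-C_2j^\gamma)$ for all $l,j$.
\end{assumption}

\begin{assumption}[Conventions of the Original Proof]\label{as:conv}
The five conditions in Table~\ref{tab:conv} hold.
\end{assumption}

\begin{table}[ht]
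\centering\small
\caption{Each condition is used, in the same or a stronger form, in Appendix~A of \citet{drm}. Lemma numbers refer to that paper.\label{tab:conv}}
\medskip
\begin{tabular}{llp{8.2cm}}
\toprule
&Condition&Use in the original proof\\
\midrule
(a)&$\widetilde P\in\cP$&The training error of $\widehat P$ is bounded by that of $\widetilde P$.\\
(b)&$\E|\ip{u^\star_{lj}}{z_l}|^l\le1$ for all $l,j$&Lemma 1 bounds each such factor by $1$ pointwise.\\
(c)&$\E\|z_l\|^{2l}\le d$ for all $l$&Lemma 2 bounds $\|z_l\|^l$ pointwise by a constant that is then set to $\sqrt d$.\\
(d)&$\gamma\ge1$ and $C_2\ge1$&The proof of Lemma 1 invokes $\gamma\ge1$. Its integral estimate fails for large ranks if $C_2<1$.\\
(e)&$B_0\le2$&The bias is assigned zero complexity, which amounts to $B_0=0$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:decay} and~\ref{as:conv}, for every $\delta\in(0,1]$, with probability at least $1-\delta$,
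\begin{equation}\label{eq:main}
\cE(\widehat P)-\cE(P_\star)\le 2B_\lambda\Big(\sum_{l=1}^kB_u^l\sqrt{r_l}\Big)\sqrt{\frac dn}
+\frac{C_1}{C_2}\sum_{l=2}^k\exp(-r_l^\gamma)+5\sqrt{\frac{\log(4/\delta)}{n}} .
\end{equation}
\end{theorem}

This is the published inequality, term for term. The two assumptions enter only in the last step of the proof, where they are substituted into Theorem~\ref{thm:full}. That theorem also says what holds without them. For example, on the cube $[-1,1]^d$ the factor $\sqrt d$ becomes $d^{l/2}$ in degree $l$. If $C_2<1$, then $\exp(-r_l^\gamma)$ becomes $\exp(-C_2r_l^\gamma)$.

\section{Ablating the Hypotheses}

Since the published statement omits Assumption~\ref{as:conv}, one may ask whether a better proof could do without it. The next result rules this out.

\begin{proposition}\label{prop:counter}
The following hold for both choices of $z_l$, with a finite label set, with $C_1<1$, and however ties among empirical minimizers are broken.
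\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} becomes false if any one of \textup{(a)}, \textup{(b)}, \textup{(c)}, \textup{(e)} or the condition $C_2\ge1$ is deleted. For \textup{(c)}, it fails even when $x\in\{0,1\}^d$ and $B_u=B_\lambda=1$.
\item[(ii)] Suppose that $B_u,B_\lambda$ bound $L_1$ norms and that $\|x\|_\infty\le1$. The excess risk bound
\[
2B_\lambda\Big(\sum_{l=1}^kB_u^l\Big)\sqrt{\frac{\log d}{n}}+C\sum_{l=2}^k\exp(-r_l^\gamma)+5\sqrt{\frac{\log(4/\delta)}n}
\]
of \citet[Theorem~2]{drm} is false for every constant $C$, even when $P_\star=0$ and $B_0=0$.
\end{enumerate}
\end{proposition}

Both corrections described after Theorem~\ref{thm:main} are relevant to the experiments of \citet{drm}, which scale features to $[0,1]$ and report a fitted value $C_2=0.006$. We make no claim that $\gamma\ge1$ is necessary.

\section{Discussion and Conclusion}

The SPAM bound follows from a tensor identity, one induction and one application of bounded differences. The induction is short because a single exchange of maximizers does the work of both symmetrization and contraction. It uses no convexity of the loss or of the model class. The maps $z_l$ must be fixed in advance, so models with learned feature networks lie outside our result, as they lie outside the original theorem.

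\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:dev}}\label{app:dev}

The deviation is bounded and continuous in $w$. By exhausting a countable dense subset of $\cW$ and using monotone convergence, we may assume that $\cW$ is finite. We prove by induction on $m$ that, for every $v=(v_0,\dots,v_k)$,
\begin{equation}\label{eq:ind}
G_m(v):=\E\max_{w\in\cW}\Big[\ip wv+\sum_{i=1}^m\big(\cE(w)-\ell_w(S_i)\big)\Big]\le\sum_{l=0}^ka_l\sqrt{\|v_l\|^2+4mR_l^2}.
\end{equation}
The proposition is the case $m=n$, $v=0$, divided by $n$. The case $m=0$ is Cauchy--Schwarz.

For $m\ge1$, fix $S_1,\dots,S_{m-1}$ and put $S=S_m=(x,y)$. Write the bracket in \eqref{eq:ind} as $A(w)+\cE(w)-\ell_w(S)$, where $A$ collects the fixed terms. Let $W$ be its maximizer, with ties broken by a fixed order. Let $W'$ have the law of $W$ and be independent of $S$. Then $\E A(W)=\E A(W')$ and $\E\,\cE(W)=\E\,\ell_{W'}(S)$, so
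\begin{align*}
\E\big[A(W)+\cE(W)-\ell_W(S)\big]
&=\E\Big[\frac{A(W)+A(W')}2+\ell_{W'}(S)-\ell_W(S)\Big]\\
&\le\E\Big[\frac{A(W)+A(W')}2+\big|\ip{W'-W}{\phi(x)}\big|\Big]\\
&\le\frac12\sum_{\pm}\E\max_{w\in\cW}\big[A(w)\pm2\ip w{\phi(x)}\big].
\end{align*}
The second line is the Lipschitz property. For the third, insert whichever of $W,W'$ has the larger inner product with $\phi(x)$ into the maximum with the plus sign, and insert the other into the maximum with the minus sign. Averaging over $S_1,\dots,S_{m-1}$, which are independent of $x$, gives
\begin{equation}\label{eq:rec}
G_m(v)\le\frac12\sum_\pm\E\,G_{m-1}\big(v\pm2\phi(x)\big).
\end{equation}
Apply the induction hypothesis, and move the average inside each square root by concavity. Since
\[
\frac12\sum_\pm\E\|v_l\pm2\phi_l(x)\|^2=\|v_l\|^2+4\,\E\|\phi_l(x)\|^2\le\|v_l\|^2+4R_l^2,
\]
we obtain \eqref{eq:ind}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

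We prove the following more general statement, which uses neither assumption.

\begin{theorem}\label{thm:full}
Suppose that $R_l=(\E\|z_l\|^{2l})^{1/2}$ is finite for $1\le l\le k$. For every fixed $Q\in\cP$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\cE(\widehat P)-\cE(P_\star)\le\frac2{\sqrt n}\Big(B_0+B_\lambda\sum_{l=1}^kB_u^l\sqrt{r_l}\,R_l\Big)+\E|Q(x)-P_\star(x)|+\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{theorem}

\begin{proof}
Since $\ip uz^l=\ip{u^{\otimes l}}{z^{\otimes l}}$, the model \eqref{eq:model} equals $\ip w{\phi(x)}$ with
\[
w_0=b,\quad\phi_0=1,\qquad w_l=\sum_j\lambda_{lj}u_{lj}^{\otimes l},\quad\phi_l=z_l^{\otimes l}.
\]
Here $\|\phi_l\|=\|z_l\|^l$ and $\|w_l\|\le B_u^l\sum_j|\lambda_{lj}|\le B_\lambda B_u^l\sqrt{r_l}$. Because $\widehat\cE_n(\widehat P)\le\widehat\cE_n(Q)$,
\[
\cE(\widehat P)-\cE(Q)\le F:=\sup_{P\in\cP}\big[\cE(P)-\widehat\cE_n(P)\big]+\widehat\cE_n(Q)-\cE(Q).
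\]
The last difference has mean zero, so Proposition~\ref{prop:dev} bounds $\E F$ by the first term of the theorem.

The inequality of \citet{mcd} states that if a function $F$ of $n$ independent variables changes by at most $c$ when any one variable is replaced, then $\Pr(F>\E F+t)\le\exp(-2t^2/(nc^2))$ for $t\ge0$. Here $c=2/n$, which gives the third term. Finally, $\cE(Q)-\cE(P_\star)\le\E|Q(x)-P_\star(x)|$ by the Lipschitz property.
\end{proof}

To obtain Theorem~\ref{thm:main}, take $Q=\widetilde P$ by (a), and use $R_l\le\sqrt d$ by (c). For $\gamma\ge1$ and $j\ge r\ge1$ we have $j^\gamma\ge r^\gamma+(j-r)$. Thus Assumption~\ref{as:decay}, (b), (d) and a geometric series give
\[
\E|\widetilde P(x)-P_\star(x)|\le\sum_{l=2}^k\sum_{j>r_l}C_1e^{-C_2j^\gamma}
\le\sum_{l=2}^k\frac{C_1e^{-C_2r_l^\gamma}}{e^{C_2}-1}
\le\frac{C_1}{C_2}\sum_{l=2}^ke^{-r_l^\gamma}.
\]
Lastly, put $s=\sqrt{\log(4/\delta)}>1.17$. By (e), $2B_0+\sqrt{2\log(1/\delta)}\le4+\sqrt2\,s\le5s$. This proves \eqref{eq:main}. \qed

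\subsection{Polynomial Decay and $L_1$ Constraints}\label{app:variants}

\textbf{Polynomial decay.} Suppose instead that $|\lambda^\star_{lj}|\le C_1j^{-\gamma-1}$ with $\gamma>0$. Since $\sum_{j>r}j^{-\gamma-1}\le\int_r^\infty t^{-\gamma-1}dt=r^{-\gamma}/\gamma$, inequality \eqref{eq:main} holds with middle term $(C_1/\gamma)\sum_{l=2}^kr_l^{-\gamma}$. Condition (d) is not needed.

\textbf{$L_1$ constraints.} Suppose that $\|u_{lj}\|_1\le B_u$, $\|\lambda\|_1\le B_\lambda$ and $\|z_l\|_\infty\le1$. Then Theorem~\ref{thm:full} holds with first term
\begin{equation}\label{eq:l1}
\frac{2B_0}{\sqrt n}+2B_\lambda\sum_{l=1}^kB_u^l\sqrt{\frac{2\log(2d^l)}n}.
\end{equation}
Indeed, now $\|w_l\|_1\le B_\lambda B_u^l$ and $\|\phi_l\|_\infty\le1$. For $\eta_l>0$ let $H_l(v)=\sum_\alpha2\cosh(\eta_lv_{l,\alpha})$, summed over the $d^l$ coordinates of block $l$. We claim that
\[
G_m(v)\le B_0\sqrt{v_0^2+4m}+B_\lambda\sum_{l=1}^kB_u^l\Big(\frac{\log H_l(v)}{\eta_l}+2m\eta_l\Big).
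\]
For $m=0$ this follows from H\"older's inequality and $\eta_l\|v_l\|_\infty\le\log H_l(v)$. The inductive step follows from \eqref{eq:rec}, concavity, and
\[
\frac12\sum_\pm H_l(v\pm2\phi)\le\cosh(2\eta_l)H_l(v)\le e^{2\eta_l^2}H_l(v).
\]
Taking $m=n$, $v=0$ and $\eta_l^2=\log(2d^l)/(2n)$ bounds $\E F$ by \eqref{eq:l1}. The rest of the proof is unchanged.

\subsection{Proof of Proposition~\ref{prop:counter}}

All covariates below have entries in $\{-1,0,1\}$, so the two choices of $z_l$ agree. We take $\delta=1/2$ and let $\cP$ be the full constrained class. Unless stated otherwise, $B_0=0$ and $B_u=B_\lambda=C_2=\gamma=1$. Unspecified parameters of a polynomial are zero. In the first two paragraphs, $\ell(t,y)=\min(1,|t-y|)$ and $C_1=1/2$.

\medskip\noindent\textbf{Deleting (a).} Take $k=d=1$, $x$ uniform on $\{\pm1\}$ and $y=x/6$, with $\lambda^\star_{11}=1/6<1/(2e)$ and $u^\star_{11}=1$. If $B_\lambda=1/12$, every model has excess risk at least $1/12$. The right side of \eqref{eq:main} tends to zero as $n\to\infty$.

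\medskip\noindent\textbf{Deleting (b), or deleting $C_2\ge1$.} Take $d=3$ and $k=r_2=2$. Let $x=0$ with probability $2/3$, and spread the remaining mass uniformly over the other points of $\{-1,0,1\}^3$. Then (c) holds. Let $y=P_\star(x)=\|x\|^2/6$. Quadratics are determined by their values on this grid, and those with singular Hessian form a closed set that omits $P_\star$. Hence all models of rank two have excess risk at least some $\eta>0$, whatever the norm bounds. Consider two representations of $P_\star$, with $j=1,2,3$.
\begin{itemize}
\item Take $\lambda^\star_{2j}=1/6$, $u^\star_{2j}=e_j$ and $C_2=3^{-\gamma}$. Every hypothesis holds except $C_2\ge1$.
\item Take $\lambda^\star_{2j}=\frac12\exp(-j^\gamma)$, $u^\star_{2j}=e_j/(6\lambda^\star_{2j})^{1/2}$ and $B_u=\|u^\star_{23}\|$. Every hypothesis holds except (b).
\end{itemize}
In both cases the middle term of \eqref{eq:main} is at most $3^\gamma\exp(-2^\gamma)$. Choosing $\gamma$ large, and then $n$ large, makes the right side smaller than $\eta$.

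\medskip\noindent\textbf{A loss that rewards overfitting.} For the next two examples, let $y=(y_2,\dots,y_M)$ consist of independent fair bits, independent of $x$. Let $\ell(\cdot,y)$ linearly interpolate the values $\frac14,\frac12,y_2,\dots,y_M$ at $0,1,2,\dots,M$, and be constant outside $[0,M]$. This loss is $1$-Lipschitz, vanishes only at predictions $t\ge2$, and satisfies
\begin{equation}\label{eq:gadget}
\cE(P)=\tfrac14+\tfrac14\,\E\min\big(1,\max(P(x),0)\big).
\end{equation}
So $P_\star=0$ is optimal, and we may take $C_1=1/100$.

\medskip\noindent\textbf{Deleting (e).} Take $k=d=1$, $x=0$ and $B_0\ge M=4^n$. Each bias in $\{2,\dots,M\}$ has zero training error with probability $2^{-n}$, independently of the others. With probability tending to one, some bias succeeds. Every empirical minimizer then has $b\ge2$ and excess risk $1/4$, while the right side of \eqref{eq:main} tends to zero.

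\medskip\noindent\textbf{Deleting (c).} Take $k=3$, all ranks one, $d=2m$, $M=m^2$ and $n=Km$, where $K=10^4$ and $m\to\infty$. Let $x=(\mathbf 1_m,e_J)$ with $J$ uniform on $\{1,\dots,m\}$. For $s\in[0,1]^m$, the vector $u=(2m)^{-1/2}(\mathbf 1_m,s)$ has norm at most one, and
\[
\ip ux^3=(2m)^{-3/2}(m+s_J)^3 .
\]
For large $m$, this prediction can thus be chosen separately for each value of $J$ among at least $\lfloor\sqrt m\rfloor$ integers in $[2,M]$.

Let $N_j$ count the samples with $J=j$, and put $q=\lceil\frac14\log_2m\rceil$. Then $\Pr(\max_jN_j\ge q)\le mK^q/q!\to0$. Condition on covariates with all $N_j<q$. For each $j$, every available integer has zero loss on those $N_j$ samples with probability at least $m^{-1/4}$, independently of the other integers. So zero training error is attainable except with probability at most $m\exp(-\lfloor\sqrt m\rfloor m^{-1/4})\to0$.

In that event, every empirical minimizer is at least $2$ on all observed covariates. The unobserved covariates have expected mass at most $e^{-K}$, so their mass exceeds $1/2$ with probability at most $2e^{-K}$. By \eqref{eq:gadget}, the excess risk is at least $1/8$ with probability at least $1-2e^{-K}-o(1)$. The right side of \eqref{eq:main} tends to $6\sqrt{2/K}+2C_1/e<1/10$. This completes (i).

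\medskip\noindent\textbf{The $L_1$ bound.} Take $k=10^6$, $d=k4^m$ and $n=km$, with $m\to\infty$. Put $T=2(1-1/k)^{-k}\in[5,6]$, $B_u=2$ and $B_\lambda=2^{-k}T$. Split the coordinates into $k$ blocks of size $4^m$. To draw $x$, fill one uniformly chosen block with independent fair bits and all other blocks with ones. Let $y$ be an independent fair bit. Let $\ell(\cdot,y)$ linearly interpolate $\frac14,\frac12,y,1-y$ at $0,1,2,T$, and be constant outside $[0,T]$. It is $1$-Lipschitz and satisfies \eqref{eq:gadget}, so again $P_\star=0$.

Select one coordinate in each block, and let $u$ equal $2/k$ on these coordinates and zero elsewhere. Then $B_\lambda\ip ux^k$ equals $2$ or $T$ according as the selected bit of the random block is $0$ or $1$. Its loss vanishes when that bit equals $y$. With probability tending to one, each block is chosen at most $3m/2$ times. Given this, a block has no coordinate matching all its labels with probability at most $\exp(-4^m2^{-3m/2})\to0$. Hence, with probability tending to one, zero training error is attainable and some label $y_i$ equals $1$.

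In that event, every empirical minimizer satisfies
\[
T\le\widehat P(x_i)\le\sum_{l,j}|\lambda_{lj}|\,|\ip{u_{lj}}{x_i}|^l\le2^k\|\lambda\|_1\le T .
\]
Equality forces $\|\lambda\|_1=B_\lambda$. It also forces each term with $\lambda_{lj}\ne0$ to have $l=k$, a positive coefficient, and a basis vector of $L_1$ norm $2$ whose nonzero entries share a sign. Since $k$ is even, $\widehat P/T$ is a convex combination of functions $\ip px^k$ with $p$ a probability vector. Therefore $0\le\widehat P\le T$, and Jensen's inequality gives $\E\widehat P(x)/T\ge(1-\frac1{2k})^k\ge\frac12$. As $\min(1,t)\ge t/T$ on $[0,T]$, the excess risk is at least $1/8$ by \eqref{eq:gadget}.

The first term of the claimed bound is at most $4T\sqrt{(\log d)/n}$, which tends to $4T\sqrt{(\log4)/k}<0.03$. The argument above holds for any ranks, and the other two terms tend to zero as the ranks and $m$ grow. This proves (ii). \qed

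\end{document}
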